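\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\bPhi}{\overline\Phi}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\title{On the number of equilibria in random evolutionary games with many strategies and correlated Gaussian payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large two-player game with independent Gaussian payoffs has exponentially many equilibria on average. We show that any fixed positive correlation among the payoffs of a strategy makes this number polynomial. We study symmetric $d$-player $n$-strategy Gaussian games in which two payoffs of the same strategy have correlation $r\in(0,1)$ and different strategies are independent. We count the symmetric Nash equilibria, that is, the saturated rest points of the replicator dynamics. For fixed $r,d$ and $n\to\infty$, their mean number is $n^{\gamma+o(1)}$, with an explicit exponent $\gamma$ that decreases in both $r$ and $d$. For two players $\gamma=(1-r)/r$, and we also find the prefactor. The mean is carried by equilibria with about $2\gamma\ln n$ strategies. If $d\ge3$, exactly one of these strategies has a macroscopic frequency, and if $d=2$ none has. Finally, we prove that with high probability the number of equilibria lies between two positive powers of $n$ and falls short of its mean by a power of $n$.
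\end{abstract}

\section{Introduction}
\subsection{Motivation}
Since the work of Maynard Smith and Price \cite{MP73}, evolutionary game theory has been used to explain how different types of behaviour persist side by side in one population. The basic objects are the equilibria: population states in which all resident strategies are equally fit and no absent strategy is fitter \cite{HS98}. Their number measures the complexity of a game, and the number of residents measures the diversity that it can carry.

When the payoffs are unknown it is natural to draw them at random, as May did for ecological communities \cite{May72}. For multi-player games with independent payoffs, the internal equilibria, which involve every strategy, have been counted in \cite{GT10,HTG12,DH16,CDP22}. With many strategies one must also count equilibria on the faces of the simplex. McLennan and Berg \cite{MB05}, following the statistical mechanics computation of Berg and Weigt \cite{BW99}, showed that an $n\times n$ bimatrix game with independent Gaussian payoffs has about $e^{0.2816n}$ Nash equilibria on average. The equilibria that carry this mean use about $31.6\%$ of the strategies.

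Independence means that no strategy is intrinsically better than another. Duong, Tran and Han \cite{DTH19} questioned this assumption and let the payoffs of a strategy in different groups have a common correlation $r$. For two strategies they proved that the mean number of internal equilibria decreases with $r$. They also argued, by a formal computation, that its growth in the group size $d$ slows from $d^{1/2}$ to $d^{1/4}$, and concluded that correlation works against diversity. Two strategies leave little room for diversity, however, which leads to the question:
\textbf{in a correlated game with many strategies, how many equilibria are there, and how many strategies coexist in them?}

The closest earlier work on large games that we know of is by Berg and Engel \cite{BE98}. Using the replica method, they found that row correlations of order $1/n$ lower the fraction of strategies played in a zero-sum game. The zero-sum games of skill in \cite{Cza20} have a similar structure. Such games generically have a single equilibrium. A different kind of correlation, between the payoffs of different players at the same outcome, is studied in \cite{BW99,Ber00,RS00}. The survey \cite{DH25} lists correlated payoffs in games with many strategies as an open direction, with evolutionarily stable strategies in mind.

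In this paper we answer the question above for the Gaussian model of \cite{DTH19}, for every fixed group size and every fixed correlation $0<r<1$.

\subsection{Summary of main results}
Consider a symmetric $d$-player $n$-strategy game with jointly Gaussian, standard normal payoffs. Two payoffs of the same strategy have correlation $r$, and payoffs of different strategies are independent. Let $N$ be the number of equilibria (symmetric Nash equilibria, see Section \ref{sec:model}) and let $E(r,d,n)=\E N$. Put
\begin{equation}\label{eq:gamma}
\gamma=\gamma(r,d)=\sup_{s>0}\ \frac{(1-r)s^2}{1-r+r\big(1+\frac{s}{d-1}\big)^{2(d-1)}},
\end{equation}
and let $a_*$ be the unique root in $[0,1)$ of
\begin{equation}\label{eq:astar}
(1-r)\,a^{2(d-1)}=r\big(d-2-(d-1)a\big).
\end{equation}
Thus $a_*=0$ for $d=2$ and $a_*>0$ for $d\ge3$. We write $x_{(1)}\ge x_{(2)}\ge\cdots$ for the ordered frequencies of a state $x$. ``With high probability'' (w.h.p.) means with probability tending to one.

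\begin{theorem}[On the number of equilibria]\label{thm:main}
Fix $d\ge2$, $0<r<1$ and $\eps>0$, and let $n\to\infty$.
\begin{enumerate}[1)]
\item (Expected number) $E(r,d,n)=n^{\gamma+o(1)}$. The exponent $\gamma$ is strictly decreasing in $r$ and in $d$. For $d=2$ we have $\gamma=(1-r)/r$ and
\begin{equation}\label{eq:sharp}
E(r,2,n)\sim 2\left(\frac{n}{4\sqrt\pi\,\gamma\,(\ln n)^{3/2}}\right)^{\gamma}.
\end{equation}
\item (Diversity) For some $c>0$, all but a fraction $n^{-c}$ of $E(r,d,n)$ comes from equilibria $x$ with
\[
\big|\,|\supp x|-2\gamma\ln n\big|\le\eps\ln n,\qquad |x_{(1)}-a_*|\le\eps,\qquad x_{(2)}\le\eps .
\]
\item (Typical games) There are $c_d>0$, depending only on $d$, and $c=c(r,d)>0$ such that w.h.p.
\[
n^{c_d\gamma}\le N\le n^{\gamma-c},
\]
and the largest support of an equilibrium has size between $c_d\gamma\ln n$ and $(2e\gamma+\eps)\ln n$.
\end{enumerate}
\end{theorem}

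So however weak the correlation is, the number of equilibria is polynomial and the number of coexisting strategies is at most logarithmic. For example, when $r=1/2$ a two-player game has $n^{1+o(1)}$ equilibria on average. For three players the exponent is about $0.237$, and the mean is carried by states in which one strategy makes up about $47\%$ of the population while all others are rare. The decrease in $d$ is the opposite of the trend observed numerically in \cite{DTH19} for two strategies. Part 3 determines the order of $\ln N$ in a typical game; we do not identify the limit of $\ln N/\ln n$.

\subsection{Methodology of the present work}
The Kac--Rice formula expresses the mean number of equilibria of a given support size as a moment of a Gaussian order statistic times a spherical volume. This follows the approach of Edelman and Kostlan \cite{EK95} and McLennan \cite{McL05}. We find the growth rate of the volume by viewing the payoff variance as a moment of a planar random walk.

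For the upper bound in part 3 we compare a typical game with a game in which an equilibrium has been planted, in the spirit of \cite{AC08}. The lower bound is the hardest step, since the upper bound rules out a direct second moment argument. We restrict the game to $O(\ln n)$ nearly tied strategies and condition on the average of their payoffs over blocks. We then weight the equilibria so that the linear term in their correlation cancels. The weighting idea is due to Achlioptas and Peres \cite{AP04}, and a conditional second moment is used for a similar obstacle in \cite{DS19}.

\subsection{Organisation of the paper}
Section \ref{sec:model} sets up the model. Parts 1 and 2 of Theorem \ref{thm:main} are proved in Section \ref{sec:mean}, and part 3 in Section \ref{sec:typ}. Section \ref{sec:concl} lists open questions. The proofs of four technical lemmas are collected in Appendix \ref{sec:app}.

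\section{Replicator dynamics}\label{sec:model}
Throughout,
\[
p=d-1,\qquad \theta=\frac r{1-r},\qquad L=\ln n .
\]
We write $|\cdot|$ for the Euclidean norm, $e_j$ for the coordinate vectors and $\Delta_n$ for the probability simplex in $\R^n$. The standard normal density and distribution function are $\phi$ and $\Phi$. We put $\bPhi=1-\Phi$ and $h=\phi/\bPhi$.

The co-players of an individual are described by a multi-index $\kappa\in\mathbb N^n$ with $\sum_j\kappa_j=p$. In such a group, strategy $i$ earns
\[
a^i_\kappa=\sqrt r\,Z_i+\sqrt{1-r}\,\xi^i_\kappa ,
\]
where all $Z_i$ and $\xi^i_\kappa$ are independent standard normal variables. After division by $\sqrt{1-r}$, the fitness of strategy $i$ in the state $x$ is
\begin{equation}\label{eq:pi}
\pi_i(x)=\sqrt\theta\,Z_i\Big(\sum_jx_j\Big)^p+\sum_\kappa\xi^i_\kappa\binom p\kappa x^\kappa .
\end{equation}
The replicator equation is $\dot x_i=x_i(\pi_i(x)-\sum_jx_j\pi_j(x))$. We call $x\in\Delta_n$ an \emph{equilibrium} if $\pi_i(x)=\max_j\pi_j(x)$ whenever $x_i>0$. These are the saturated rest points, and they include all stable ones \cite{HS98}. Let $N_k$ be the number of equilibria with support of size $k$, so that $N=\sum_kN_k$. For $n=2$, the quantity studied in \cite{DTH19} is $\E N_2$.

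On $\Delta_n$ we have $\pi_i(x)=\langle\eta_i,\Psi(x)\rangle$, where the $\eta_i$ are independent standard Gaussian vectors and
\[
\Psi(x)=\Big(\sqrt\theta,\ \big(\tbinom p\kappa x^\kappa\big)_\kappa\Big).
\]
For any $x\in\R^n$ put $X_i(x)=\langle\eta_i,\Psi(x)\rangle/|\Psi(x)|$. Let $\omega_1,\omega_2,\dots$ be independent and uniform on the complex unit circle, and let $S_x=\sum_jx_j\omega_j$. Expanding the powers, we get
\begin{equation}\label{eq:walk}
\sum_{\kappa_1+\dots+\kappa_n=j}\binom j\kappa^2x^\kappa z^\kappa=\E\big[S_x^j\,\overline{S_z^j}\big],\qquad \E|S_x|^{2j}\le j!\,|x|^{2j}.
\end{equation}
In particular $|\Psi(x)|^2=\theta+\|S_x\|_{2p}^{2p}$.

We use the Kac--Rice formula in the following form \cite[Chapter 6]{AW09}. Let $F$ be a smooth map from an open subset of $\R^k$ to $\R^k$ that depends affinely on a finite-dimensional Gaussian vector $\eta$. Suppose that each $F(w)$ has a density $p_w$. Then almost surely all zeros of $F$ are nondegenerate, and for measurable $W\ge0$,
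\begin{equation}\label{eq:KR}
\E\sum_{w:F(w)=0}W(w,\eta)=\int\E\big[W(w,\eta)\,|\det DF(w)|\ \big|\ F(w)=0\big]\,p_w(0)\,dw .
\end{equation}

\section{The expected number of equilibria $E(r,d,n)$}\label{sec:mean}
\subsection{Computations of $E(r,d,n)$}
We always write $m=k-1$. Let $J(x)$ be the $m$-dimensional Jacobian of $\Psi/|\Psi|$ on $\Delta_k$ with its Euclidean metric, and let $V_k$ be the average of $J$ over $\Delta_k$, with $V_1=1$. Let $Y_{k,n}$ be the $k$th largest of $n$ independent standard normal variables, and put $M_{k,n}=\E\,h(Y_{k,n})^m$. Define a probability measure on pairs (game, equilibrium) by
\[
\Q(\cdot)=\frac{\E\,\#\{\text{equilibria }x:(\text{game},x)\in\cdot\}}{\E N}.
\]

\begin{lemma}\label{lem:formula}
For $1\le k\le n$,
\begin{equation}\label{eq:formula}
\E N_k=\frac{M_{k,n}\,V_k}{2^{m/2}\,\Gamma(m/2+1)} .
\end{equation}
Under $\Q$, given a support $I$ of size $k$, the state $x$ and the level $v=\max_iX_i(x)$ are independent. Their densities are proportional to $J(x)$ and to $\phi(v)^k\Phi(v)^{n-k}$. Given $x$ and $v$, the $\eta_i$ are independent standard Gaussian vectors conditioned on $X_i(x)=v$ for $i\in I$ and on $X_i(x)\le v$ for $i\notin I$.
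\end{lemma}
\begin{proof}
Apply \eqref{eq:KR} to $F(x,v)=(X_i(x)-v)_{i\in I}$, and include in the weight the indicator that $X_i(x)\le v$ for all $i\notin I$. Since $X_i$ has constant variance, its gradient at $x$ is independent of its value at $x$. Rotate $\R^I$ so that $(1,\dots,1)$ lies on a coordinate axis. This shows that $|\det DF|$ has the law of $\sqrt k\,J(x)|\det G|$, where $G$ is a standard Gaussian $m\times m$ matrix. Now
\[
\E|\det G|=\frac{2^{m/2}\Gamma(k/2)}{\sqrt\pi},\qquad \operatorname{vol}\Delta_k=\frac{\sqrt k}{m!},\qquad \binom nk\int\phi^k\Phi^{n-k}=\frac{M_{k,n}}k .
\]
The duplication formula for $\Gamma$ gives \eqref{eq:formula}, and the same computation gives the law of $(x,v)$.

The last sentence of the lemma describes the \emph{planted} law $\Q_0$, and it holds for $\Q$ only up to the determinant in \eqref{eq:KR}. Precisely, $\Q$ and $\Q_0$ give the same law to $(I,x,v)$, and
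\begin{equation}\label{eq:tilt}
\frac{d\Q}{d\Q_0}=\frac{|\det G|}{\E|\det G|}.
\end{equation}
The lemma is to be read with this qualification, and we use it only in this form.
\end{proof}

The factor \eqref{eq:tilt} is harmless. Since $\E(\det G)^2=m!$, Stirling's formula shows that its second moment given $k$ is at most $Ck$. By the Cauchy--Schwarz inequality, every event $A$ satisfies
\begin{equation}\label{eq:transfer}
\Q(A\mid k)\le\big(Ck\,\Q_0(A\mid k)\big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:M}
For $2\le k\le n$ we have $M_{k,n}^2\le\E\,h(Y_{k,n})^{2m}\le(2\ln(en/m))^m$. For fixed $A>1$, uniformly in $L/A\le k\le AL$,
\[
M_{k,n}\sim(2L)^{m/2}\Big(\frac e{k\sqrt{4\pi L}}\Big)^{m/(2L)} .
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:M}.\end{proof}

\subsection{Monotonicity of the exponent}
Put $\psi(a)=p^2a^{2p-2}/(\theta+a^{2p})$ for $0\le a\le1$, with $0^0=1$.

\begin{lemma}\label{lem:gamma}
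The maximum of $(1-a)^2\psi(a)$ on $[0,1]$ equals $\gamma$ and is attained only at $a_*$. Moreover $\gamma(r,2)=1/\theta$, and $\gamma$ is strictly decreasing in $r$ and in $d$.
\end{lemma}
\begin{proof}
The substitution $a=(1+s/p)^{-1}$ turns $(1-a)^2\psi(a)$ into the function in \eqref{eq:gamma}. On $(0,1)$ its derivative in $a$ has the sign of the decreasing function $\theta(p-1-pa)-a^{2p}$. This identifies the maximiser and gives $\gamma=1/\theta$ for $p=1$. For $p\ge2$ the supremum in \eqref{eq:gamma} is attained. For each $s>0$ the function in \eqref{eq:gamma} is strictly decreasing in $r$ and in $p$, which proves the last claim.
\end{proof}

\subsection{Asymptotic behaviour of $E(r,d,n)$}
Call $x\in\Delta_k$ \emph{$\eps$-standard} if
\begin{equation}\label{eq:standard}
|x_{(1)}-a_*|\le\eps,\qquad x_{(2)}\le\eps,\qquad\sum_{j>\eps k}x_{(j)}^2\le\frac{12}k .
\end{equation}

\begin{lemma}\label{lem:V}
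As $k\to\infty$, $V_k=\gamma^{m/2}e^{o(k)}$. For each $\eps>0$ there is $c>0$ such that, for large $k$, the states that are not $\eps$-standard contribute at most $\gamma^{m/2}e^{-ck}$ to $V_k$.
\end{lemma}
\begin{proof}See Appendix \ref{app:V}.\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, parts 1 and 2]
Fix $\delta>0$ and put $\Lambda=(\gamma+\delta)(L+1)$. By \eqref{eq:formula} and Lemmas \ref{lem:M} and \ref{lem:V}, for all $k$,
\begin{equation}\label{eq:poisson}
\E N_k\le C_\delta\frac{\Lambda^{m/2}}{\Gamma(m/2+1)}\le C_\delta\Big(\frac{2e\Lambda}m\Big)^{m/2}.
\end{equation}
We also have the classical identity
\begin{equation}\label{eq:ML}
\sum_{m\ge0}\frac{\Lambda^{m/2}}{\Gamma(m/2+1)}=e^\Lambda\big(1+\operatorname{erf}\sqrt\Lambda\big)\sim2e^\Lambda .
\end{equation}
Hence $\E N\le n^{\gamma+o(1)}$. For $m=\lfloor2\gamma L\rfloor$, the same lemmas and Stirling's formula give $\E N_k=n^{\gamma+o(1)}$.

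When $m=2uL$, the right side of \eqref{eq:poisson} is $n^{u\ln(e(\gamma+\delta)/u)+o(1)}$. The function $u\ln(e\gamma/u)$ has a strict maximum $\gamma$ at $u=\gamma$ and is negative for $u>e\gamma$. Taking $\delta$ small, we see that the sizes with $|k-2\gamma L|>\eps L$ contribute at most $n^{\gamma-c}$, and that
\begin{equation}\label{eq:maxsupp}
\sum_{k>(2e\gamma+\eps)L}\E N_k\to0 .
\end{equation}
Part 2 now follows from the second assertion of Lemma \ref{lem:V}.

Let $d=2$, so that $\Psi(x)=(\sqrt\theta,x)$. The vectors $\Psi(e_1),\dots,\Psi(e_k)$ have Gram determinant $1+k\theta$, whence
\[
J(x)=\sqrt{\theta+1/k}\,(\theta+|x|^2)^{-k/2}=\gamma^{m/2}\sqrt{1+\gamma/k}\,(1+\gamma|x|^2)^{-k/2}.
\]
For $x$ uniform on $\Delta_k$ we have $k|x|^2\to2$ in probability. So $V_k\sim\gamma^{m/2}e^{-\gamma}$, and $V_k\le\sqrt{1+\gamma}\,\gamma^{m/2}$ for all $k$. By Lemma \ref{lem:M}, uniformly for $|m-2\gamma L|\le L^{2/3}$,
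\[
\E N_k\sim\frac{(\gamma L)^{m/2}}{\Gamma(m/2+1)}\big(4\sqrt\pi\,\gamma L^{3/2}\big)^{-\gamma}.
\]
Since \eqref{eq:poisson} now holds with $\delta=0$, the other $m$ contribute $O(n^\gamma e^{-cL^{1/3}})$, both to $\E N$ and to the series \eqref{eq:ML} with $\Lambda=\gamma L$. This proves \eqref{eq:sharp}.
\end{proof}

\begin{remark}
Take a bimatrix game in which the two players have independent payoff matrices, each distributed as above with $d=2$. Its mean number of Nash equilibria is $\sum_k(\E N_k)^2$, because the conditions on the two players are independent and the law of each matrix is invariant under row and column permutations. So the exponential mean of \cite{MB05} becomes $n^{2(1-r)/r+o(1)}$.
\end{remark}

\section{The number of equilibria in a typical game}\label{sec:typ}
Part 3 of Theorem \ref{thm:main} follows from \eqref{eq:maxsupp} and Theorems \ref{thm:upper} and \ref{thm:lower} below.

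\subsection{The typical number is smaller than the mean}
\begin{theorem}\label{thm:upper}
There is $c=c(r,d)>0$ such that $N\le n^{\gamma-c}$ w.h.p.
\end{theorem}
\begin{proof}
We show that the equilibria carrying the mean leave a trace that typical games do not have. Call an event \emph{very likely} if its $\Q_0$-probability is at least $1-n^{-c}$ for some $c>0$. The two measures give the same law to $k$, and by part 2 very likely $\gamma L\le k\le3\gamma L$. So by \eqref{eq:transfer} a very likely event also has $\Q$-probability at least $1-n^{-c'}$. In this proof the constants $C,C_1$ depend only on $r$ and $d$.

Define $v_0\sim\sqrt{2L}$ by $n\bPhi(v_0)=L$. For fixed $u$ we have $n\bPhi(v_0+u/\sqrt L)\sim Le^{-\sqrt2u}$. Given $k$, the level $v$ has density $h^m/M_{k,n}$ with respect to the law of $Y_{k,n}$. By Lemma \ref{lem:M} this density has $L^2$-norm $n^{o(1)}$. By Chernoff's bound, $k/2\le n\bPhi(Y_{k,n})\le2k$ except with probability $e^{-ck}$. Hence very likely $|v-v_0|\le C/\sqrt L$.

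Fix a small $\eps>0$ and let $\ell=\lceil\eps L\rceil$. The \emph{skeleton} $z$ of $x$ is obtained by rounding the $\ell$ largest coordinates up to multiples of $1/L$ and setting the others to zero. There are at most $\binom n\ell\binom{\lfloor2L\rfloor}\ell$ skeletons. By Lemma \ref{lem:V}, very likely $|x-z|^2\le12/k+\ell/L^2\le C/L$. By \eqref{eq:walk},
\[
|\Psi(x)-\Psi(z)|=\|S_x^p-S_z^p\|_2\le p2^{p-1}|x-z| .
\]
So the correlation $\varrho$ of $X_i(x)$ and $X_i(z)$ is at least $1-C/L$. Write $X_i(z)=\varrho X_i(x)+\sqrt{1-\varrho^2}\,G_i$. Under $\Q_0$, given $x$ and $v$, the $G_i$ are independent standard normal variables. Consider the events
\begin{align*}
A_z&=\Big\{\sum_{i\in\supp z}(v_0-X_i(z))_+\le C_1\ell/\sqrt L\Big\},\\
B_z&=\Big\{\#\{i\notin\supp z:X_i(z)>v_0+u/\sqrt L\}\le\tfrac12Le^{-\sqrt2u}\Big\}.
\end{align*}
Each summand in $A_z$ is at most $C(1+|G_i|)/\sqrt L$. So $A_z$ is very likely for a suitable $C_1$.

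For large $u$, an index $i\in\supp x$ is counted in $B_z$ with probability at most $\bPhi(u/C-C)$. By regressing $X_i(x)$ on $X_i(z)$, we see that an index $i\notin\supp x$ is counted with probability at most $\bPhi(v_0)\bPhi(u/C-C)/\Phi(v)$. The count therefore has conditional mean at most $CL\,\bPhi(u/C-C)$. Fix $u$, independently of $\eps$, so large that this is below $\frac14Le^{-\sqrt2u}$. Then $B_z$ is very likely, by Chernoff's bound.

Now fix a skeleton $z$ and work under the original law $\PP$. The events $A_z$ and $B_z$ are independent, and $\PP(B_z)\le e^{-c_uL}$ with $c_u>0$ independent of $\eps$. A standard normal variable $X$ satisfies $\E e^{-2v_0(v_0-X)_+}=2\bPhi(v_0)$, so Markov's inequality gives $\PP(A_z)\le(CL/n)^\ell$. Thus
\[
\sum_z\PP(A_z\cap B_z)\le(C/\eps^2)^\ell e^{-c_uL},
\]
which tends to zero if $\eps$ is small. Hence w.h.p.\ no equilibrium has a skeleton satisfying $A_z\cap B_z$. The expected number of equilibria without such a skeleton is at most $n^{-c'}\E N$. Markov's inequality completes the proof.
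\end{proof}

\subsection{The typical number is at least a power of $n$}\label{sec:lower}
\begin{theorem}\label{thm:lower}
There are $c_d>0$, depending only on $d$, and integers $K=K(n)\ge c_d\gamma L$ such that $N_{K+1}\ge e^K$ w.h.p.
\end{theorem}

In this subsection and in Appendices \ref{app:reg} and \ref{app:vol}, $C$ and $c$ are positive absolute constants. The parameter $t$ is a sufficiently large even integer that depends only on $d$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with all other parameters fixed, and $n$ is always large.

Choose $s>0$ with $\gamma_s:=s^2/(1+\theta(1+s/p)^{2p})\ge\gamma/2$. Let $\bar\alpha\in(0.9,1)$ be such that $1-\bar\alpha^2$ is the variance of a standard normal variable conditioned to lie in $[-\frac14,\frac14]$. Put $\lambda=t+7$, and let $K$ be the largest multiple of $t$ not exceeding $2\gamma_sL/(\bar\alpha\lambda)^2$. We can then take $c_d=\lambda^{-2}$.

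Write $\xi^i_{pe_j}=\sqrt{1-K^{-2}}\,\xi'_{ij}+K^{-1}\xi''_{ij}$ with independent standard normal $\xi'_{ij},\xi''_{ij}$. The small second part will keep a determinant away from zero. Put
\begin{equation}\label{eq:cij}
c_{ij}=\frac{\bar\alpha\sqrt K}s\Big(\sqrt\theta\,(1+s/p)^pZ_i+\sqrt{1-K^{-2}}\,\xi'_{ij}\Big).
\end{equation}
This variable has variance $\beta^2\sim\bar\alpha^2K/\gamma_s$. Define $y$ by $n\bPhi(y)=Ke^{t^2/2}$, and define the \emph{gaps} $g_{ij}=\beta y-c_{ij}$. Then $\lambda_n:=h(y)/\beta\to\lambda$. Since $\bPhi$ is log-concave,
\begin{equation}\label{eq:gaps}
n\,\PP(g_{ij}\le u)\le Ke^{t^2/2+\lambda_nu}\qquad(u\in\R),
\end{equation}
and the two sides are asymptotically equal for fixed $u$.

Call a strategy $o$ a \emph{leader} if $0\le\lambda g_{oo}<1$. Given a leader, write $g_i=g_{io}$ and
\[
P_i=(4-t-g_i)_+,\qquad\tau_i=t^{-2}\big(1+(g_i)_+\big),\qquad u_i=\max(t+g_i,4)-6\tau_i\ \ge3 .
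\]
We call the leader \emph{regular} if $\max_i|Z_i|\le2\sqrt L$, if
\begin{equation}\label{eq:regular}
\sum_i\bPhi(u_i)\le CK,\qquad\sum_iP_i^2\le CKe^{-t^2/2-3t},\qquad\sum_i\exp\big(-e^{t^2/4}(1+(g_i)_+)\big)\le Ke^{-t^2},
\end{equation}
and if, for each $j=1,\dots,t$, the set $\{i:j\le\lambda g_i<j+1\}$ contains $K/t$ disjoint blocks of size $\lceil te^{t^2/2+j}\rceil$. In that case we choose such blocks by a fixed rule. We denote them by $\cC_1,\dots,\cC_K$, their sizes by $b_1,\dots,b_K$ and their union by $\cC$. The elements of $\cC$ are the \emph{candidates}. We put $b=\min_\ell b_\ell\ge te^{t^2/2}$.

\begin{lemma}\label{lem:reg}
Fix $T$ and condition on $1,\dots,T$ being leaders. Then w.h.p.\ they are all regular and the sets $\{i:g_{io}\le1\}$, $o\le T$, are pairwise disjoint.
\end{lemma}
\begin{proof}See Appendix \ref{app:reg}.\end{proof}

Let $\mathcal F$ be generated by all $Z_i$ and all $\xi'_{io}$ with $o\le T$.

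\begin{proposition}\label{prop:one}
There is $c_0=c_0(r,d)>0$ with the following property. On the event of Lemma \ref{lem:reg}, for each $o\le T$, the probability given $\mathcal F$ that at least $e^K$ equilibria have a support of size $K+1$ inside $\{o\}\cup\cC$ is at least $c_0$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The number $\mathcal L$ of leaders is binomial with mean tending to infinity, so $\binom{\mathcal L}T/\E\binom{\mathcal L}T\to1$ in $L^1$. The event $\mathcal E=\{N_{K+1}<e^K\}$ is invariant under relabelling of the strategies. Therefore
\[
\PP(\mathcal E\mid1,\dots,T\text{ are leaders})=\frac{\E\big[\mathbf 1_{\mathcal E}\binom{\mathcal L}T\big]}{\E\binom{\mathcal L}T}=\PP(\mathcal E)+o(1).
\]
Given $\mathcal F$, the event in Proposition \ref{prop:one} involves only the $\xi^i_\kappa$ with $\kappa$ supported in $\{o\}\cup\cC$. These sets are disjoint for different leaders, so the $T$ events are conditionally independent. Hence $\limsup\PP(\mathcal E)\le(1-c_0)^T$ for every $T$.
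\end{proof}

The rest of this section proves Proposition \ref{prop:one}. We condition on $\mathcal F$ throughout.

\medskip\noindent\textbf{Step 1. Reduction to thresholds.}
For $\sigma\in\cC_1\times\dots\times\cC_K$ and $\alpha\in[\frac12,\frac32]^K$, put
\[
x=e_o+\frac s{p\bar\alpha K}\sum_{\ell=1}^K\alpha_\ell e_{\sigma_\ell},\qquad I_\sigma=\{o,\sigma_1,\dots,\sigma_K\}.
\]
Since \eqref{eq:pi} is homogeneous, there is no need to normalise $x$. Write $\xi_{ij}=\xi^i_{(p-1)e_o+e_j}$, and let $\bar\xi_{i\ell}$ be its average over $j\in\cC_\ell$. Then
\begin{equation}\label{eq:decomp}
\frac{\bar\alpha\sqrt K}s\,\pi_i(x)=c_i(\alpha)+\zeta_i(\alpha)+\varkappa(\alpha)R_i(\sigma,\alpha),\qquad\zeta_i(\alpha)=\frac1{\sqrt K}\sum_\ell\alpha_\ell\bar\xi_{i\ell}.
\end{equation}
Here $c_i(\alpha)$ is $c_{io}$ with $1+s/p$ replaced by $\sum_jx_j$ in \eqref{eq:cij}, and
\begin{equation}\label{eq:R}
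\varkappa R_i=\frac1{\sqrt K}\sum_\ell\alpha_\ell(\xi_{i\sigma_\ell}-\bar\xi_{i\ell})+\frac{\bar\alpha}{s\sqrt K}\,\xi''_{io}+(\text{terms of degree}\ge2\text{ in }\alpha).
\end{equation}
The factor $\varkappa>0$ is chosen so that $R_i$ has unit variance; it does not depend on $\sigma$. The fields $R_i$ are independent, identically distributed, and independent of the block averages. The three parts of \eqref{eq:R} are independent, and by \eqref{eq:walk} the last has variance $O(1/K)$. Put $\chi_\ell=\mathbf 1\{\sigma_\ell=\sigma'_\ell\}$. The correlation $\rho$ of $R_i(\sigma,\alpha)$ and $R_i(\sigma',\alpha')$ thus satisfies
\begin{equation}\label{eq:rho}
\varkappa(\alpha)\varkappa(\alpha')\,\rho=\frac1K\sum_\ell\alpha_\ell\alpha'_\ell\Big(\chi_\ell-\frac1{b_\ell}\Big)+O(1/K).
\end{equation}

The next lemma supplies many $\alpha$ for which the block averages lower the strongest competitors by $P_i$ and barely affect the other strategies.

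\begin{lemma}\label{lem:vol}
W.h.p.\ the block averages are such that the set $\mathcal A$ of $\alpha\in[\frac12,\frac32]^K$ with
\[
\Big|\sum_\ell\alpha_\ell-\bar\alpha K\Big|\le\frac1K,\qquad\Big|\frac{|\alpha|^2}K-1\Big|\le t^{-3},\qquad|\zeta_i(\alpha)+P_i|\le2\tau_i\quad(1\le i\le n)
\]
has volume at least $4^{-K}$.
\end{lemma}
\begin{proof}See Appendix \ref{app:vol}.\end{proof}

Condition on such block averages. Let $\Omega$ be the set of $w=(\alpha,v)$ with $\alpha\in\mathcal A$ and $|v-\beta y-t|\le t^{-2}$. Define
\[
t_i=t_i(w)=\frac{v-c_i(\alpha)-\zeta_i(\alpha)}{\varkappa(\alpha)} .
\]
If $R_i=t_i$ for $i\in I_\sigma$ and $R_i\le t_i$ for all other $i$, then by \eqref{eq:decomp} a multiple of $x$ is an equilibrium with support $I_\sigma$.

On $\Omega$ we have $c_i(\alpha)=c_{io}+O(1/K)$ uniformly in $i$, and $|\varkappa-1|\le t^{-3}$. The numerator of $t_i$ is within $4\tau_i$ of $\max(t+g_i,4)$, so $t_i$ is within $6\tau_i$ of this number. Hence $t_i\ge u_i$ for all $i$, and $t-1\le t_i\le t+2$ for the leader and the candidates. A candidate with $j\le\lambda g_i<j+1$ has $|t_i^2/2-t^2/2-j|\le C$. Therefore
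\begin{equation}\label{eq:gain}
ct\le b_\ell\,e^{-t_i^2/2}\le Ct\qquad(i\in\cC_\ell).
\end{equation}
This gain of a factor $t$ per block will outweigh all losses of the form $C^K$.

\medskip\noindent\textbf{Step 2. A weighted count.}
For $i\ne o$ let
\[
f_i(z)=\mathbf 1\{z\le t_i\}+(A_i+B_iz)\mathbf 1\{|z|\le1\}.
\]
The constants are chosen so that $f_i\phi$ has integral one and mean $\bar\mu_i$, where $\bar\mu_i=-t_i/(b_\ell-1)$ for $i\in\cC_\ell$ and $\bar\mu_i=0$ for $i\notin\cC$. Solving the two equations gives $|A_i|+|B_i|\le8(\phi(t_i)+|\bar\mu_i|)\le1$. So $0\le f_i\le2$, and $f_i$ vanishes above $t_i$. By \eqref{eq:regular},
\begin{equation}\label{eq:delta}
\int(f_i-1)^2\phi\le\delta_i^2:=C\bPhi(u_i),\qquad\sum_i\delta_i^2\le CK,\qquad\delta_i^2\le Ce^{-t^2/2}\ \text{ for }i\in\cC .
\end{equation}

Let $F_\sigma(w)=(R_i(\sigma,\alpha)-t_i(w))_{i\in I_\sigma}$. Give a zero $w\in\Omega$ of $F_\sigma$ the weight
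\[
W=\frac{\prod_{i\notin I_\sigma}f_i(R_i)}{\operatorname{vol}(\Omega)\ |\det DF_\sigma(w)|\ \prod_\ell b_\ell\ \prod_{i\in I_\sigma}\phi(t_i)},
\]
and call it \emph{light} if $W\le e^{-2K}p^{-K-1}$. Let $\cW_\sigma$ be the total weight of the light zeros, and let $\cW=\sum_\sigma\cW_\sigma$. The system $\varkappa F_\sigma=0$ consists of $K+1$ polynomial equations of degree at most $p$. By B\'ezout's theorem, $\cW_\sigma\le e^{-2K}$. Each $\sigma$ with $\cW_\sigma>0$ yields an equilibrium with support $I_\sigma$, so there are at least $e^{2K}\cW$ equilibria of the required kind. By the Paley--Zygmund inequality it suffices to prove
\begin{equation}\label{eq:goal}
\tfrac12\le\E\cW\le1,\qquad\E\cW^2=O(1).
\end{equation}

\medskip\noindent\textbf{Step 3. The first moment.}
Let $\nu_i$ be the point mass at $t_i$ for $i\in I_\sigma$, and the law with density $f_i\phi$ otherwise. By \eqref{eq:KR}, $\E\cW$ is the probability that $w$ is light in the following experiment. Choose $\sigma$ and $w\in\Omega$ uniformly, draw the values $R_i(\sigma,\alpha)$ independently from the $\nu_i$, and draw the fields from their Gaussian law given these values. In particular $\E\cW\le1$.

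In this experiment the numerator of $W$ has mean at most $\prod_i(1+\delta_i^2)$. So it is at most $C^K$ w.h.p.

The gradients $\nabla_\alpha R_i$ are independent of the values and have a common covariance matrix $\Sigma$. The number $\varkappa^{2K+2}\det\Sigma$ is the Gram determinant of $\varkappa R_i$ and its $K$ partial derivatives. Projecting onto the first two parts of \eqref{eq:R} can only decrease it, so it is at least $\frac{\bar\alpha^2}{s^2K}\prod_\ell\frac{1-1/b_\ell}K$. Thus $\det\Sigma\ge(3K)^{-K}$. All entries of the $v$-column of $DF_\sigma$ equal $-1/\varkappa$. Rotating as in Lemma \ref{lem:formula}, we obtain
\[
|\det DF_\sigma|=\varkappa^{-1}\sqrt{(K+1)\det\Sigma}\ |\det(G+A)|,
\]
where $G$ is a standard Gaussian $K\times K$ matrix and $A$ is determined by $(\sigma,w)$.

Write $|\det(G+A)|$ as the product of the distances from each row to the span of the preceding rows. It stochastically dominates a product of independent chi variables with $1,\dots,K$ degrees of freedom, and so it exceeds $(cK)^{K/2}$ w.h.p. Hence $|\det DF_\sigma|\ge c^K$ w.h.p. Together with \eqref{eq:gain} and Lemma \ref{lem:vol}, this gives $W\le(C/t)^K$ w.h.p. If $t$ is large in terms of $d$, the zero is then light. So $\E\cW\ge\frac12$.

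\medskip\noindent\textbf{Step 4. The second moment.}
The terms with $\sigma=\sigma'$ contribute at most $e^{-2K}$ to $\E\cW^2$. For $\sigma\ne\sigma'$, the first part of \eqref{eq:R} alone gives
\begin{equation}\label{eq:sep}
1-\rho\ \ge\ \frac cK\Big(1+\Big|\frac\alpha{\varkappa(\alpha)}-\frac{\alpha'}{\varkappa(\alpha')}\Big|^2\Big)\ \ge\ \frac cK\big(1+\dist(\alpha',\R\alpha)^2\big).
\end{equation}
The term $1$ comes from a block in which $\sigma$ and $\sigma'$ differ. Also $\rho\ge-\frac12$ by \eqref{eq:rho}. We may therefore drop the lightness condition and apply \eqref{eq:KR} to $(F_\sigma(w),F_{\sigma'}(w'))$:
\[
\E\cW^2\le e^{-2K}+\mathbf E\Big[\mathbf 1_{\sigma\ne\sigma'}\prod_{i=1}^n\cK_i\Big],\qquad\cK_i=\iint\frac{\phi_\rho(z,z')}{\phi(z)\phi(z')}\,\nu_i(dz)\,\nu'_i(dz').
\]
Here $\mathbf E$ averages over independent uniform $\sigma,\sigma',w,w'$, and $\phi_\rho$ is the standard bivariate normal density with correlation $\rho$. Let $\mu_i,\mu_i'$ be the means of $\nu_i,\nu_i'$. Mehler's formula gives $\cK_i=\sum_{j\ge0}\rho^j\nu_i(H_j)\nu'_i(H_j)$, where the $H_j$ are the orthonormal Hermite polynomials. There are three cases.

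\begin{enumerate}[(i)]
\item Both laws have densities. By \eqref{eq:delta}, $\cK_i\le1+\delta_i^2$ and $\cK_i\le1+\rho\mu_i\mu_i'+\rho^2\delta_i^2$.
\item Exactly one law, say $\nu_i$, is a point mass. Then $i\in\cC$ and $\cK_i\le2$, because the density of $\nu_i'$ is at most $2\phi$. We have $\sum_j4^{-j}H_j(t_i)^2\le2e^{t_i^2/5}$. For $|\rho|\le\frac12$, the Cauchy--Schwarz inequality and \eqref{eq:delta} give
\[
\cK_i\le1+\rho\mu_i\mu_i'+6\rho^2e^{t_i^2/10}\delta_i\le1+\rho\mu_i\mu_i'+\rho^2 .
\]
\item Both laws are point masses. The formula for $\phi_\rho$ gives $\cK_i\le(1-\rho^2)^{-1/2}\exp\big(\frac\rho{1+\rho}\mu_i\mu_i'\big)$. Here $\mu_i\mu_i'>0$ and $\frac\rho{1+\rho}\le\min(\rho,\frac12)$.
\end{enumerate}

\emph{Large overlap: $\sum_\ell\chi_\ell>K/200$.} By (i)--(iii) and \eqref{eq:gain},
\[
\prod_i\cK_i\le C^K(1-\rho)^{-(K+1)/2}\prod_{\ell:\chi_\ell=1}\frac{Cb_\ell}t .
\]
Insert \eqref{eq:sep}, whose right side does not involve $\sigma,\sigma'$. The density of $\alpha'$ is at most $4^K$, and $|\alpha'|\le2\sqrt K$. So averaging over $\alpha'$ replaces the power of $1-\rho$ by at most
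\[
C^KK^{(K+1)/2}\int_{\R^{K-1}}\frac{dz}{(1+|z|^2)^{(K+1)/2}}=C^KK^{(K+1)/2}\frac{\pi^{(K-1)/2}}{\Gamma((K+1)/2)}\le C^K .
\]
The $\chi_\ell$ are independent Bernoulli variables with means $1/b_\ell$. Summing over their $2^K$ patterns, we find that large overlaps contribute at most $C^K(C/t)^{K/200}$. This tends to zero when $t$ is large.

\emph{Small overlap: $\sum_\ell\chi_\ell\le K/200$.} Fix $w,w'$ and put
\[
\rho_1=\frac1K\sum_\ell\frac{\alpha_\ell\alpha'_\ell(\chi_\ell-1/b_\ell)}{\varkappa(\alpha)\varkappa(\alpha')},\qquad\rho_2=\frac1K\sum_\ell t^{-2}\sum_{i\in\cC_\ell}\mu_i\mu_i' .
\]
Each is an average of $K$ independent variables, of which the $\ell$th is bounded in modulus by $4(\chi_\ell+1/b)$. These variables are centred. For $\rho_2$ this is the purpose of the choice of $\bar\mu_i$, which makes the average of $\mu_i$ over $\sigma$ vanish.

For small overlaps $|\rho_1|,|\rho_2|\le1/40$. We have $\rho=\rho_1+O(1/K)$ and $\sum_i\mu_i\mu_i'=Kt^2\rho_2+O(1)$. So (i)--(iii) give
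\begin{equation}\label{eq:small}
\prod_i\cK_i\le\exp\Big(\rho\sum_i\mu_i\mu_i'+CK\rho^2\Big)\le\exp\big(Kt^2(\rho_1^2+\rho_2^2)+O(1)\big).
\end{equation}
The summands of $\rho_1$ and $\rho_2$ are bounded by $5$ and have variance at most $25/b$. Let $\mathfrak h(u)=(1+u)\ln(1+u)-u$, and recall that $\mathfrak h(u)/u^2$ decreases. For $j=1,2$ and $0\le z\le1/40$, Bennett's inequality \cite[Theorem 2.9]{BLM13} shows that $|\rho_j|\ge z$ has probability at most
\[
2\exp\Big(-\frac Kb\,\mathfrak h(bz/5)\Big)\le2\exp\Big(-8Kz^2\big(\ln(b/200)-1\big)\Big)\le2e^{-4Kt^2z^2}.
\]
The last step uses $b\ge te^{t^2/2}$. Consequently $\mathbf E[e^{2Kt^2\rho_j^2};|\rho_j|\le1/40]\le3$. By \eqref{eq:small} and the Cauchy--Schwarz inequality, small overlaps contribute $O(1)$. None of these bounds depends on $T$. This proves \eqref{eq:goal} and Proposition \ref{prop:one}.\qed

\section{Conclusion}\label{sec:concl}
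We have shown that, in Gaussian games with many strategies, a fixed positive correlation among the payoffs of each strategy leaves polynomially many equilibria, each with at most logarithmically many strategies. This confirms in a strong form the thesis of \cite{DTH19} that correlation limits diversity. It also reveals a difference between pairwise and group interactions: only in the latter do the equilibria that carry the mean contain one abundant strategy. Several questions remain.

\textit{The typical exponent.} We have not shown that $\ln N/\ln n$ converges, and our constant $c_d$ is very small. We expect a limit of the form $\kappa\gamma(r,d)$ with a universal $\kappa\in(0,1)$. Statistical physics methods such as those of \cite{Ber00,LLR26} may suggest its value.

\textit{Stability.} Our upper bounds apply to stable equilibria and to evolutionarily stable strategies, but the equilibria constructed in Section \ref{sec:lower} need not be stable. How the correlation affects the number of stable ones is a separate problem.

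\textit{Other distributions.} The scale $\ln n$ arises as the square of the Gaussian hazard rate at the top of the sample. We therefore expect other tails of the $Z_i$ to produce other growth laws.

\section{Appendix: detailed proofs and computations}\label{sec:app}
\subsection{Proof of Lemma \ref{lem:M}}\label{app:M}
Write $Y=Y_{k,n}$ and $h=h(Y)$. The variable $U=\bPhi(Y)$ has the $\mathrm{Beta}(k,n-k+1)$ law, so $\E U^{-m}=\binom nm$. The number $h(y)$ is the mean of a standard normal variable conditioned to exceed $y$. Jensen's inequality gives $e^{h^2}\le e^{h^2/2}/U$, that is, $h^2\le2\ln(1/U)$. With $\Lambda=\ln(en/m)\ge1$ we have $\ln(1/U)\le(\Lambda/e)U^{-1/\Lambda}$. Hence
\[
\E h^{2m}\le(2\Lambda/e)^m\big(\E U^{-m}\big)^{1/\Lambda}\le(2\Lambda)^m .
\]

Now let $L/A\le k\le AL$, so that $nU/k\to1$ in probability. From $U=\phi(Y)/h$ we get $2\ln(1/U)=Y^2+\ln(2\pi h^2)$. Since $h(y)^2-y^2\to2$ as $y\to\infty$,
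\[
h^2=2L-2\ln\big(k\sqrt{4\pi L}/e\big)+o(1)\quad\text{in probability}.
\]
The same expansion holds for the value $h_0$ of $h$ at $U=k/n$. So $h_0^m$ has the stated asymptotics and $(h/h_0)^m\to1$ in probability.

It remains to check uniform integrability. Since $0\le h'\le1$, we have $d\ln h/d\ln(1/U)=h'/h^2\le h_0^{-2}$ for $U\le k/n$. Thus $(h/h_0)^m\le1+(k/(nU))^A$ for large $n$. Every fixed moment of $k/(nU)$ is bounded, which finishes the proof.

\subsection{Proof of Lemma \ref{lem:V}}\label{app:V}
Let $x$ be uniform on $\Delta_k$ and put $a(x)=\|S_x\|_{2p}\in[0,1]$.

\emph{Upper bound.} By \eqref{eq:walk} and Jensen's inequality, $|\partial_j\Psi|^2=p^2\E|S_x|^{2p-2}\le p^2a(x)^{2p-2}$. So the differential of $\Psi/|\Psi|$ on $\Delta_k$ has squared Hilbert--Schmidt norm at most $k\psi(a(x))$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:Jup}
J(x)\le\big(k\psi(a(x))/m\big)^{m/2}\le\sqrt e\ \psi(a(x))^{m/2}.
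\end{equation}
Fix $q\ge2$. Let $s_q=x_{(1)}+\dots+x_{(q)}$ and $S'=\sum_{j\le q}x_{(j)}\omega_j$. The remaining coordinates have squared norm at most $1/q$. By \eqref{eq:walk} and the bound $|S'|\le s_q$,
\begin{equation}\label{eq:top}
a(x)\le\|S'\|_{2p}+\sqrt{p/q},\qquad\|S'\|_{2p}^{2p}\le s_q^{2p-1}x_{(1)}\le s_q^{2p}.
\end{equation}
The sum of $q$ given coordinates of $x$ is distributed as the $q$th smallest of $k-1$ uniform variables on $[0,1]$. A union bound gives
\begin{equation}\label{eq:tail}
\PP(s_q\ge s)\le k^{2q}(1-s)^{k-q}.
\end{equation}
Cut $[0,1]$ into short intervals, use \eqref{eq:Jup}--\eqref{eq:tail} on each, and take $q$ large. It follows that, for any closed set $B\subset[0,1]$, the states with $a(x)\in B$ contribute to $V_k$ at most
\begin{equation}\label{eq:closed}
\Big(\max_{a\in B}(1-a)^2\psi(a)+o(1)\Big)^{m/2}.
\end{equation}
By Lemma \ref{lem:gamma}, $V_k\le\gamma^{m/2}e^{o(k)}$.

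\emph{Lower bound.} Use $x'=(x_1,\dots,x_m)$ as coordinates on $\Delta_k$. Then $\sqrt k\,J|\Psi|^k$ is the volume spanned by $\Psi$ and its $m$ partial derivatives. Project onto the coordinates $\sqrt\theta$ and $px_k^{p-1}x_j$, $j\le m$, of $\Psi$. This gives
\[
\sqrt k\,J\,|\Psi|^k\ge\sqrt\theta\,\big(px_k^{p-1}\big)^m\,\Big|1-\frac{(p-1)(1-x_k)}{x_k}\Big| .
\]
Take an interval $[a,a+\delta]\subset(0,1)$ that avoids $(p-1)/p$. The event $\{a\le x_k\le a+\delta,\ |x'|\le\delta\}$ has probability $(1+o(1))(1-a)^m$. On this event $|\Psi|^2\le\theta+(a+\delta+\sqrt p\,\delta)^{2p}$. Letting $k\to\infty$, then $\delta\to0$ and $a\to a_*$, we get $V_k\ge\gamma^{m/2}e^{o(k)}$.

\emph{Non-standard states.} Call a set negligible if it contributes at most $\gamma^{m/2}e^{-ck}$ for some $c>0$. Fix a small $\delta'>0$ and a $q$ with $\sqrt{p/q}\le\delta'$. Choose $0<\delta\le\delta'$ such that
\[
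(1-a_*-\delta')^2\max_{|a-a_*|\le\delta}\psi(a)<\gamma .
\]
The set $\{|a(x)-a_*|\ge\delta\}$ is negligible by \eqref{eq:closed}. Outside it, the set $\{s_q\ge a_*+\delta'\}$ is negligible by \eqref{eq:Jup} and \eqref{eq:tail}. By \eqref{eq:top}, all remaining states satisfy
\[
x_{(1)}+x_{(2)}\le a_*+\delta',\qquad x_{(1)}\ge\frac{(a_*-2\delta')_+^{2p}}{(a_*+\delta')^{2p-1}} .
\]
For small $\delta'$ these imply the first two conditions in \eqref{eq:standard}.

For the third condition we may assume $\eps<1$. Remove $q$ given coordinates of $x$ and normalise the rest. The result is independent of the sum of the removed coordinates, and has the form $(E_j/\sum_iE_i)_j$ with $k-q$ independent standard exponential variables $E_j$. Let $A=\ln(4/\eps)$. Except with probability $e^{-ck}$, we have $\sum E_j\ge k/2$, we have $\sum\min(E_j,A)^2\le3k$, and fewer than $\eps k/2$ of the $E_j$ exceed $A$. Here $c=c(\eps)$ does not depend on $q$, provided $k$ is large. These three properties imply the third condition. So on the event that it fails, \eqref{eq:tail} gains a factor $e^{-ck}$, and therefore so does \eqref{eq:closed}. This event is thus negligible.

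\subsection{Proof of Lemma \ref{lem:reg}}\label{app:reg}
The conditioning does not affect the rows $i>T$. By \eqref{eq:gaps}, for every nonincreasing $f\ge0$,
\[
\E\sum_{i>T}f(g_i)\le Ke^{t^2/2}\int f(g)\,\lambda_ne^{\lambda_ng}\,dg .
\]
The three summands in \eqref{eq:regular} are nonincreasing functions of $g_i$. We evaluate the integrals in the limit $\lambda_n\to\lambda$.

Put $A=t-6t^{-2}$. For each $i$ we have $u_i\ge A+\vartheta g_i$ for one of the two values $\vartheta\in\{1,1-6t^{-2}\}$, and
\[
\int\bPhi(A+\vartheta g)\,\lambda e^{\lambda g}dg=\exp\Big(-\frac{A^2}2+\frac{(\lambda/\vartheta-A)^2}2\Big)\le Ce^{-t^2/2}.
\]
The second integral is $2\lambda^{-2}e^{-\lambda(t-4)}\le Ce^{-t^2-3t}$. The third is at most $2\exp(-e^{t^2/4})$. Applying the same bound to $f^2$ shows that the three sums have variance $O(K)$. The rows $i\le T$ will be seen to have $g_i\ge0$ w.h.p., so they add $O(1)$. Chebyshev's inequality now gives \eqref{eq:regular}.

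The number of $i>T$ with $j\le\lambda g_i<j+1$ is binomial with mean $(e-1+o(1))Ke^{t^2/2+j}$. So the blocks exist w.h.p. Also $\max_{i>T}|Z_i|\le2\sqrt L$ w.h.p.

For $o\ne o'$, the correlation $\varrho$ of $c_{io}$ and $c_{io'}$ stays bounded away from $1$. Since $y^2\sim2L$, the expected number of $i>T$ with $g_{io}\le1$ and $g_{io'}\le1$ is at most
\[
n\,\bPhi\Big((y-1/\beta)\sqrt{2/(1+\varrho)}\Big)\to0 .
\]
Finally let $i\le T$, so that $c_{ii}/\beta=y+o(1)$. Gaussian regression on $c_{ii}$ shows that w.h.p.\ $|Z_i|\le2\sqrt L$ and $g_{io}>1$ for all $o\le T$ other than $i$.

\subsection{Proof of Lemma \ref{lem:vol}}\label{app:vol}
Write $\zeta(\alpha)=GD\alpha$, where $G$ is a standard Gaussian $n\times K$ matrix and $D=\operatorname{diag}((Kb_\ell)^{-1/2})$. We first find one suitable point and then a large set around it.

\emph{One point.} Let $\mathbf g\in\R^n$ and $\mathbf h\in\R^K$ be independent standard Gaussian vectors. Gordon's inequality \cite{Gor88}, in the form of \cite{TOH15}, states that for compact $\mathcal U\subset\R^K$ and continuous $f$,
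\[
\PP\Big(\min_{|z|=1}\max_{u\in\mathcal U}\big[\langle z,Gu\rangle+f(z)\big]<0\Big)\le2\,\PP\Big(\min_{|z|=1}\max_{u\in\mathcal U}\big[|u|\langle\mathbf g,z\rangle+\langle\mathbf h,u\rangle+f(z)\big]\le0\Big).
\]
Take
\[
\mathcal U=\Big\{D\alpha:\ \max_\ell|\alpha_\ell-\bar\alpha|\le t^{-4},\ \sum_\ell\alpha_\ell=\bar\alpha K\Big\},\qquad B=\prod_i[-P_i-\tau_i,-P_i+\tau_i],
\]
and $f(z)=-\min_{z'\in B}\langle z,z'\rangle$. By separation of convex sets, the left side is the probability that $G\mathcal U$ misses $B$. The event on the right fails if some $u\in\mathcal U$ has $\langle\mathbf h,u\rangle>\dist(|u|\mathbf g,B)$.

Split the $K$ coordinates into pairs. In each pair put $\alpha_\ell=\bar\alpha\pm t^{-4}$, with the plus sign where $(D\mathbf h)_\ell$ is larger. Let $u=D\alpha$. Since $\max_\ell b_\ell\le2te^{t^2/2+t}$, the law of large numbers gives, w.h.p.,
\[
\langle\mathbf h,u\rangle\ge\big(c\,t^{-9}Ke^{-t^2/2-t}\big)^{1/2}.
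\]
On the other hand $|u|\le2/\sqrt b$, so
\[
\dist(|u|\mathbf g,B)^2\le2\sum_iP_i^2+2\sum_i\big(2|\mathbf g_i|/\sqrt b-\tau_i\big)_+^2 .
\]
The mean and the variance of the $i$th term of the last sum are at most $Ce^{-b\tau_i^2/8}$. By \eqref{eq:regular} and Chebyshev's inequality, the right side is at most $CKe^{-t^2/2-3t}$ w.h.p. For large $t$ this is less than $\langle\mathbf h,u\rangle^2$. Hence w.h.p.\ there is $\alpha^*$ with $D\alpha^*\in\mathcal U$ and $|\zeta_i(\alpha^*)+P_i|\le\tau_i$ for all $i$.

\emph{A large set.} The $i$th row of $G$ has squared norm at most $4K(1+(g_i)_+)$, except with probability $e^{-K(1+(g_i)_+)/2}$. By \eqref{eq:regular}, w.h.p.\ this holds for all $i$. Fix such a $G$, and let $\mathbf z$ be a standard Gaussian vector in $\R^K$. Then
\[
\PP(|\zeta_i(\mathbf z)|>\tau_i)\le\exp\Big(-\frac{b\tau_i^2}{8(1+(g_i)_+)}\Big)\le\exp\big(-e^{t^2/4}(1+(g_i)_+)\big).
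\]
\v Sid\'ak's inequality \cite{Sid67} states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus, conditionally on $\mathbf z\in[-\frac14,\frac14]^K$, the event
\[
\Big\{\Big|\sum_\ell\mathbf z_\ell\Big|\le1/K,\quad|\zeta_i(\mathbf z)|\le\tau_i\text{ for all }i\Big\}
\]
has probability at least $cK^{-3/2}\exp(-2Ke^{-t^2})$.

Under the same conditioning, the mean of $|\alpha^*+\mathbf z|^2/K$ is within $Ct^{-4}$ of $1$, by the choice of $\bar\alpha$. By Hoeffding's inequality, this variable differs from $1$ by more than $t^{-3}$ with probability at most $2e^{-ct^{-6}K}$. That is negligible in comparison. So $\alpha^*+\mathbf z\in\mathcal A$ with conditional probability at least $\exp(-3Ke^{-t^2})$. The conditional density of $\mathbf z$ is at most $3^K$, and therefore $\operatorname{vol}\mathcal A\ge4^{-K}$.

\end{document}
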